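# Exact acceleration by increasing stepsizes in a proximal gradient algorithm for affine monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal gradient algorithm NPROX for mixed variational inequalities multiplies its stepsize by prescribed factors until a local Lipschitz test resets it. We determine how much speed this growth can produce when the operator is affine and monotone and the nonsmooth term is zero. Let $\rho\in(1,2)$ be the averaging parameter, and let $\nu\in(1,2)$ solve ${}_2F_1(-\nu,\nu;1;1/\rho)=0$. For a prescribed horizon $N$ and an initial stepsize small enough to pass the test, we give growth factors for which, in exact arithmetic, the residual is $O(N^{-1/\nu})$ at the first reset or at iteration $N$, whichever comes first. This order is optimal: on one bilinear game in dimension $2N$, no sequence of positive stepsizes, adaptive or not, does better by more than a constant factor. The exponent $1/\nu$ is about $0.746$ for $\rho=3/2$ and tends to $1$ as $\rho\to1$.

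*Keywords:* proximal gradient method, mixed variational inequality, increasing stepsize, acceleration, lower complexity bound

*2010 MSC:* 49J40, 47H05, 65F10

## 1. Introduction

Mixed variational inequality problems (MVIP) give a common form to composite minimization, saddle point problems and monotone equations. Given a real Hilbert space $\mathcal H$, a monotone $L$-Lipschitz mapping $A$ and a proper, convex, lower semicontinuous function $g$, one seeks $x^*$ such that
$$\langle Ax^*,y-x^*\rangle+g(y)-g(x^*)\ge0\quad\forall y\in\operatorname{dom}(g).\tag{1.1}$$
We write $\mathrm{Sol}(g,A)$ for the solution set.

Malitsky [9] solved (1.1) with one evaluation of $A$ per iteration, by taking the proximal gradient step from a running average governed by a parameter $\rho$. The admissible range of $\rho$ was enlarged in [1, 13]. Hoai [8] combined this iteration with an explicit stepsize rule. Her algorithm, NPROX, multiplies the stepsize by $1+\xi_k$, where $\sum\xi_k<\infty$, unless a local Lipschitz test forces a reset. She proved that the stepsizes eventually increase and attributed the observed speed to this property. The rate proved in [8], however, uses only a lower bound on the stepsizes. It is therefore natural to ask whether the growth factors can change the order of convergence, and by how much.

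Acceleration through stepsizes alone goes back to Young [16] for convex quadratics; see [2] for smooth convex functions. For biaffine games, Shugart and Altschuler [12] accelerate gradient descent-ascent with asymmetric and partly negative stepsizes. The closest work to ours is by Wu, Zheng, Cai and Luo [14], also on biaffine games. With power-law stepsizes they obtain the residual rate $N^{-2/3+\varepsilon}$ for the extragradient method, together with a lower bound $N^{-2/3-\varepsilon}$, and the rate $N^{-1+\varepsilon}$ when its two stepsizes may differ. For the single-call optimistic method they obtain a randomized rate $N^{-0.577}$. The optimal order for general first-order methods is $N^{-1}$, and anchoring attains it [15].

In this paper we answer the question for $g=0$ and affine monotone $A$. Let $\nu\in(1,2)$ be defined by
$${}_2F_1(-\nu,\nu;1;1/\rho)=0.\tag{1.2}$$
Stepsizes bounded by a constant multiple of $1/L$ cannot guarantee a residual of smaller order than $N^{-1/2}$ in $N$ iterations. We show that NPROX, started with a stepsize of order $1/L$ and with growth factors chosen for the horizon $N$, attains $N^{-1/\nu}$ (Theorem 3.3). We also show that no positive stepsizes give a better order (Theorem 4.3). Thus nothing is lost by requiring the stepsizes to be nondecreasing. For the two values used in the experiments of [8], $\rho=3/2$ and $\rho\approx1.606$, the exponents are about $0.746$ and $0.715$.

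Unlike the schedules of [14], ours depends on $N$. On the other hand, it is deterministic for a single-call method, it covers non-normal operators, and the two bounds match without any $\varepsilon$. Power laws, a Mellin integral for the exponent, and a dual distribution for the lower bound all appear in [14]. The new difficulty is that our iteration matrices do not commute, and the largest stepsizes make one mode unstable. We control that mode by letting the iteration counter be complex. This idea comes from work on delayed loss of stability [3, 10], separatrix splitting [7] and analytic difference equations [6].

Section 2 collects the tools. Section 3 presents the growth factors and proves the rate. Section 4 proves optimality, and Section 5 concludes.

## 2. Preliminaries

Throughout, $1<\rho<2$, $b=1/\rho$ and $a=1-b$. The positive constants $c,C$ depend only on $\rho$ and may change from line to line. We write $y^+=\max\{y,0\}$, and $\widehat{\mathbb C}$ is the Riemann sphere.

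**Lemma 2.1.** ([4]) *If $B$ is a bounded operator on a complex Hilbert space with numerical range $W(B)$, then $\|p(B)\|\le(1+\sqrt2)\sup_{W(B)}|p|$ for every polynomial $p$.*

The iteration will be described by the matrix
$$M(s)=\begin{pmatrix}-s&1\\-as&1\end{pmatrix},\qquad\text{whose eigenvalues solve}\quad\zeta^2-(1-s)\zeta-bs=0.\tag{2.1}$$
Let $\kappa(s)>0$ be its spectral radius. Put $\theta=2\arcsin\sqrt b\in(\pi/2,\pi)$ and $\Gamma=\{e^{i\phi}:|\phi|\le\theta\}$. For $s\ne0$, the ratio $q$ of the eigenvalues satisfies
$$q+q^{-1}+2=(2-s-s^{-1})/b.\tag{2.2}$$
Hence the eigenvalues have equal moduli exactly on $\Gamma$ and coincide exactly at $e^{\pm i\theta}$. Off $\Gamma$ we label them so that $|\zeta_1|>|\zeta_2|$, with spectral projections $\Pi_1,\Pi_2$. By the open mapping theorem applied to $q$, continuation across the interior of $\Gamma$ interchanges the labels.

The range of $\Pi_1$ is spanned by $(1,1-\zeta_2)^T$. At infinity, $M(s)/s$ has distinct eigenvalues, $\zeta_1\sim-s$ and $\zeta_2\to b$. So $\zeta_2$, $\zeta_2/\zeta_1$, $s\zeta_1'/\zeta_1$ and $\Pi_j$ are holomorphic on $\widehat{\mathbb C}\setminus\Gamma$. Near zero,
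$$\log\zeta_1(s)=-as+\tfrac12a(3b-1)s^2+O(s^3).\tag{2.3}$$

**Lemma 2.2.** *Let $\tau_0=\rho\sqrt{(3-\rho)/(1+\rho)}$, which exceeds $1$.*

(i) *If $\operatorname{Im}s>0$, both eigenvalues have arguments in $(-\pi,0)$. If also $|s|>1$, then $0<\arg\zeta_2-\arg\zeta_1<\pi$.*

(ii) *We have $\kappa(s)<1$ if $\operatorname{Re}s\ge0$ and $0<|s|<1$, and also if $s=i\tau$ with $0<\tau<\tau_0$. Moreover, $|\zeta_2(i\tau)|<1$ for $\tau>1$, and $|\zeta_1(i\tau)|>1$ for $\tau>\tau_0$.*

*Proof.* (i) By (2.1), $s=a-\zeta+ab/(\zeta-b)$, so $\operatorname{Im}s$ and $\operatorname{Im}\zeta$ have opposite signs. If $|s|>1$ and $\operatorname{Im}s>0$, the right side of (2.2) is not real, so the two arguments differ. Their order follows by letting $s\to i\infty$.

(ii) We have $1/s=a/(1-\zeta)-b/\zeta$. If $s=i\tau$ with $\tau>0$ and $|\zeta|=1$, taking real parts gives $\operatorname{Re}\zeta=a/(2b)$. Then $\tau=|1-\zeta|/|\zeta-b|=\tau_0$. At $i\tau_0$ we have $|\zeta_1\zeta_2|=b\tau_0<1$, so $|\zeta_2|<1$ there.

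Continue $\zeta_1$ from the unit disc to the closed right half-plane. This branch equals $\zeta_2$ for $|s|>1$, tends to $b$, and never has modulus one on $i\mathbb R\setminus\{0\}$. Its modulus is therefore below one there, and also in the open half-plane by the maximum principle. Along $i[0,\infty)$, the modulus of the other branch goes from $0$ to $\infty$ and can equal one only at $i\tau_0$. □

**Lemma 2.3.** *The function $f(x)=\log\zeta_1(-x)-ax$ changes sign exactly once on $(0,\infty)$, from positive to negative. Equation (1.2) has exactly one root $\nu\in(1,2)$, and*
$$\int_0^\infty f(x)x^{-\nu-1}\,dx=0.\tag{2.4}$$
*Furthermore, $\chi:=\nu(\theta-\pi/2)<\pi/2$, and $\nu\to1$ as $\rho\to1$.*

*Proof.* Use the increasing parameter $\zeta=\zeta_1(-x)\ge1$, for which $x=\zeta-a-ab/(\zeta-b)$. The derivative $df/d\zeta$ has the sign of the cubic
$$(1-a\zeta)(\zeta-b)^2-a^2b\zeta.$$
This cubic has a root in $(0,b)$, a root at $1$ with slope $a(3b-1)>0$, and hence a third root above $1$. Thus $f$ increases from $0$ and then decreases to $-\infty$.

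Let $\mathbb E$ denote the average over $\tau\in[0,\pi/2]$, and put $\phi=2\arcsin(\sqrt b\sin\tau)$, so that $\mathbb E\cos\phi=a$. Apply the classical identity
$$\mathbb E\log(P^2\cos^2\tau+Q^2\sin^2\tau)=2\log\frac{P+Q}2$$
with $P=1+x$ and $Q=\sqrt{(1+x)^2-4bx}$. It gives $\log\zeta_1(-x)=\mathbb E\log|1+xe^{i\phi}|$. For $1<p<2$,
$$\int_0^\infty\big(\log|1+xe^{i\phi}|-x\cos\phi\big)x^{-p-1}dx=\frac{\pi\cos p\phi}{p\sin\pi p}\qquad(0\le\phi\le\pi).\tag{2.5}$$
Also $\cos p\phi={}_2F_1(-p,p;\frac12;b\sin^2\tau)$; see [5, §15.4]. Averaging this series termwise yields
$$\int_0^\infty f(x)x^{-p-1}dx=\frac{\pi}{p\sin\pi p}\,{}_2F_1(-p,p;1;b).$$
The hypergeometric factor equals $a>0$ at $p=1$ and $a(1-3b)<0$ at $p=2$. If $x_0$ is the positive zero of $f$, then $x_0^p$ times the integral is strictly increasing in $p$. This proves existence, uniqueness and (2.4).

For $1<p<2$, the series ${}_2F_1(-p,p;1;b)$ has positive coefficients from degree two on. It is therefore convex in $b$, and Gauss's formula at $b=1$ gives
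$${}_2F_1(-p,p;1;b)\le a-b\,\frac{\sin\pi(p-1)}{\pi p}.$$
Whenever the right side is negative, $\nu<p$. Hence $\nu\to1$ as $a\to0$.

Finally, let $\delta=\pi-\theta$. If $\delta\ge\pi/4$, then $\chi<\pi/2$ because $\nu<2$. Otherwise
$$\frac ab=\tan^2\frac\delta2<\frac\delta4<\frac{8\delta}{3\pi^2}\le\frac{\sin2\delta}{\pi+2\delta}.$$
So $\nu<1+2\delta/\pi$, and $\chi<(1+2\delta/\pi)(\pi/2-\delta)<\pi/2$. □

For $v\in\mathbb C^2$, put $|v|_s=\max_j|\Pi_j(s)v|$. These norms are uniformly equivalent to $|v|$ on compact subsets of $\widehat{\mathbb C}\setminus\Gamma$. Call $v$ *fast at $s$* if $|\zeta_1\Pi_1v|\ge|\zeta_2\Pi_2v|$, and *slow* otherwise.

**Lemma 2.4.** *Let $s,s'$ be finite points of a fixed compact subset of $\widehat{\mathbb C}\setminus\Gamma$, at chordal distance $\epsilon$, and let $v'=M(s)v$. With constants depending on that set,*
$$|\Pi_j(s')v'-\zeta_j(s)\Pi_j(s)v|\le C\epsilon\max_l|\zeta_l(s)\Pi_l(s)v|,\tag{2.6}$$
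*and the following statements hold.*

(i) *$|v'|_{s'}\le(1+C\epsilon)\kappa(s)|v|_s$. This also holds on the ray $i[0,\infty)$, with the projections labelled continuously.*

(ii) *If $v$ is slow, then $|v'|_{s'}\le(1+C\epsilon)|\zeta_2(s)||v|_s$.*

(iii) *If $v$ is fast and $\epsilon$ is small, then $v'$ is fast at $s'$, and*
$$|\Pi_2(s')v'|\le2|\Pi_1(s')v'|,\qquad|\Pi_1(s')v'|\ge(1-C\epsilon)|\zeta_1(s)\Pi_1(s)v|.$$

*Proof.* Inequality (2.6) follows from $\Pi_j(s)v'=\zeta_j(s)\Pi_j(s)v$ and the Lipschitz continuity of $\Pi_j$. It implies (i) and (ii). It also implies (iii), since $|\zeta_2/\zeta_1|$ is bounded away from one. On $i[0,\infty]$ the eigenvalues stay distinct, so the continuously labelled projections are Lipschitz there too. □

Near $\Gamma$ a rougher estimate will suffice. If $O(R)$ points $s_j$ lie in a fixed bounded set and $|s_{j+1}-s_j|=O(1/R)$, then
$$\Big\|\prod_jM(s_j)\Big\|\le e^{o(R)}\prod_j\kappa(s_j)\qquad\text{uniformly as }R\to\infty.\tag{2.7}$$
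Indeed, Schur triangularization gives $\|M(s)^p\|\le Cp\,\kappa(s)^p$ on that set. Group the factors in blocks of length $p$, let $R\to\infty$, and then let $p\to\infty$.

The last tool bounds a holomorphic function that is nearly periodic.

**Lemma 2.5.** *Let $H\ge2$, and let $G$ be holomorphic near the rectangle $\{m=x+iy:|x|\le1,\ |y|\le H\}$. Let $p:[-H,H]\to[0,1/8]$ be continuous with $\int p\le D$. Suppose that, in the rectangle,*
$$|G(m-1)-G(m)|\le p(y)\big(|G(m)|+e^{\pi y^+}\big)\quad\text{if }x\ge0,$$
$$|G(m)|\le De^{\pi y^+}\quad\text{if }|y|\ge H-1.$$
*Then $|G(0)|\le(16D+4)e^{8D}$.*

*Proof.* Put $X(y)=e^{\pi y^+}+\max_{|x|\le1}|G(x+iy)|$. For $|x|\le1/2$ and $|y|\le H-1$, integrate
$$\frac{G(m')}{1-e^{-2\pi i(m'-m)}}$$
around the rectangle $|\operatorname{Re}m'-x|\le1/2$, $|\operatorname{Im}m'|\le H$. The result is $G(m)$. The horizontal sides contribute at most $4De^{\pi y^+}$. On both vertical sides the kernel equals $(1+e^{2\pi(y'-y)})^{-1}$, so only differences of $G$ enter. The first hypothesis extends the resulting bound to $|x|\le1$, and we obtain
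$$X(y)\le(8D+2)e^{\pi y^+}+2\int_{-H}^H\frac{p(y')X(y')}{1+e^{2\pi(y'-y)}}\,dy'.$$
By the second hypothesis, this also holds for $|y|\ge H-1$.

Let $W(y)=\exp(\pi y^++8\int_{-H}^yp)$ and $S=\max X/W$. The part of the integral with $y'<y$ is at most $SW(y)/8$. For $y'>y$ we have $W(y')\le W(y)e^{(\pi+1)(y'-y)}$, so the other part has the same bound. Hence $S\le8D+2+S/2$, which proves the claim. □

## 3. Growth factors that accelerate NPROX

We impose the following conditions.

(A1) $g=0$ and $\mathrm{Sol}(0,A)\ne\emptyset$.

(A2) $A$ is affine, and its linear part $B$ satisfies $\|B\|\le L$ and $\langle Bx,x\rangle\ge0$ for all $x$.

We recall the algorithm of [8], with equal starting points. The parameter $r\in(1,2)$ of [8] corresponds to $1<\rho<(1+\sqrt5)/2$.

---

**Algorithm 3.1 (NPROX)**

**Step 0.** Take $\lambda_0>0$, $0<\eta_1<\eta_0<\rho/2$, a summable sequence $\xi_k\ge0$, and $x^1=x^0=y^0$. Set $k=1$.

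**Step 1.** If
$$\lambda_{k-1}\|Ax^k-Ax^{k-1}\|>\eta_0\|x^k-x^{k-1}\|,\tag{3.1}$$
reset the stepsize to $\lambda_k=\eta_1\|x^k-x^{k-1}\|/\|Ax^k-Ax^{k-1}\|$. Otherwise put $\lambda_k=(1+\xi_{k-1})\lambda_{k-1}$.

**Step 2.** Compute
$$y^k=ax^k+by^{k-1},\qquad x^{k+1}=\operatorname{prox}_{\lambda_kg}(y^k-\lambda_kAx^k).\tag{3.2}$$
Increase $k$ by one and go to Step 1.

---

Under (A1)–(A2) we have $y^{k+1}=y^k-a\lambda_kAx^k$. Hence, for any solution $x^*$,
$$x^k-x^*=P_k(B)(x^0-x^*),\qquad\binom{P_k(\mu)}{Q_k(\mu)}=M(\lambda_{k-1}\mu)\cdots M(\lambda_1\mu)\binom11.\tag{3.3}$$

Put $\beta=1/\nu\in(1/2,1)$. Let $K$ be a large integer depending only on $\rho$, fixed in Lemma 3.2. For $n\ge2$ and $N=(K+1)n$, choose
$$\xi_k=\Big(\frac{N+1-k}{N-k}\Big)^\beta-1\quad(Kn<k\le N-2),\qquad\xi_k=0\quad\text{otherwise}.\tag{3.4}$$
Then $\xi_k\le1/2$ and $\sum\xi_k\le\log n$. As long as no reset occurs,
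$$\lambda_k=\lambda_0\max\Big\{1,\Big(\frac n{N+1-k}\Big)^\beta\Big\}\qquad(k<N).\tag{3.5}$$

We first study these stepsizes with $n=\infty$, using a complex counter $m$ that runs downward. For $t>0$, set
$$R=t^\nu,\qquad s(m)=itm^{-\beta},\qquad\epsilon(m)=\frac{\min\{|s(m)|,|s(m)|^{-1}\}}{|m|}.$$
For $\operatorname{Re}m\ge2$, the chordal distance from $s(m)$ to $s(m-1)$ is $O(\epsilon(m))$. The function $\epsilon$ decreases with $|m|$, and
$$\epsilon(m)\le\frac1t,\qquad\sum_{j\ge0}\epsilon(m+j)\le C,\qquad\int_{\mathbb R}\epsilon(m+iy)\,dy\le C.\tag{3.6}$$

Observe that
$$M(s)\binom z1=(1-asz)\binom{T_s(z)}1,\qquad T_s(z)=\frac{1-sz}{1-asz}.\tag{3.7}$$
For $|s|\le1/4$ and $|z-1|\le1$, we have $|T_s(z)-1|\le2|s|$ and $|T_s'(z)|\le1/4$. Therefore, for $\operatorname{Re}m\ge16R$, the limit
$$z(m)=\lim_{j\to\infty}T_{s(m+1)}\circ\cdots\circ T_{s(m+j)}(1)$$
is holomorphic and equals $1+O(|s(m)|)$. Define
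$$Y(m)=\exp\Big(\frac{iatm^{1-\beta}}{1-\beta}\Big)\prod_{j\ge1}\Big[\big(1-as(m+j)z(m+j)\big)\exp\Big(a\int_{m+j-1}^{m+j}s\Big)\Big].\tag{3.8}$$
The logarithm of the $j$th factor is $O(|s(m+j)|^2+\epsilon(m+j))$, so the product converges because $2\beta>1$. The vector $V(m)=Y(m)(z(m),1)^T$ satisfies
$$V(m-1)=M(s(m))V(m),$$
and this recurrence extends $V$ holomorphically to $\operatorname{Re}m>0$.

**Lemma 3.1.** *For all sufficiently large $t$, we have $|V(2)|\le Ct^{-5/2}$.*

*Proof.* **Step 1: the phase.** Put $\sigma(u)=iu^{-\beta}$, so that $s(m)=\sigma(m/R)$. For $\operatorname{Re}u\ge0$, $u\neq0$, we have $\operatorname{Im}\sigma(u)>0$. Moreover, $\sigma(u)\in\Gamma$ exactly on the arc
$$\Sigma=\{e^{i\phi}:-\chi\le\phi\le\pi/2\}.$$
Since $\chi<\pi/2$, the right half-plane slit along $\Sigma$ is connected and simply connected. Using the principal logarithm, define $\Phi$ there by
$$\Phi'(u)=-\log\zeta_1(\sigma(u)),\qquad\Phi(u)-\frac{iau^{1-\beta}}{1-\beta}\to0\quad(u\to\infty).$$
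This normalization is possible by (2.3). The function $\Phi$ extends continuously to the boundary, including $0$ and each side of the slit.

It also continues to the sector $-\nu\pi/2\le\arg u<-\chi$, whose image under $\sigma$ avoids $\Gamma$. On the ray $u=e^{-i\nu\pi/2}x^{-\nu}$ we have $\sigma(u)=-x$. Integration along this ray and (2.4) give
$$\Phi(0)=\nu e^{-i\nu\pi/2}\int_0^\infty f(x)x^{-\nu-1}dx=0.\tag{3.9}$$

For $|y|<1$, define the continuous functions
$$U(y)=\operatorname{Re}\Phi(2+iy)+\int_0^2\log\kappa(\sigma(x+iy))\,dx,$$
$$J(y)=\int_0^{\sqrt{1-y^2}}\log\Big|\frac{\zeta_1}{\zeta_2}(\sigma(x+iy))\Big|\,dx>0,$$
$$\Delta(y)=U(y)-J(y)-\operatorname{Re}\Phi(iy).$$
If $y<-\sin\chi$, the line at height $y$ misses $\Sigma$, so $U(y)=\operatorname{Re}\Phi(iy)$. Thus $\Delta=-J<0$ for $y\le-\sin\chi$.

If $y>-\sin\chi$, then $U(y)-J(y)=\operatorname{Re}\Psi(iy)$, where $\Psi$ is the continuation of $\Phi$ from $|u|>1$ across $\Sigma$ into the half-disc. Since $\Psi'=-\log\zeta_2\circ\sigma$, Lemma 2.2(i) gives, for $y\ne0$,
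$$\Delta'(y)=(\arg\zeta_2-\arg\zeta_1)(\sigma(iy))\in(0,\pi).$$
By (3.9) and Lemma 2.2(ii),
$$\Delta(0)=\int_0^1\log|\zeta_2(\sigma(x))|\,dx+\int_1^\infty\log|\zeta_1(\sigma(x))|\,dx<0.$$
Since $J(y)\to0$ as $y\to1$, we can fix $h\in(\sin\chi,1)$ such that
$$\Delta(h)+J(h)<\pi h,\qquad\Delta(y)\le\pi y^+-c\quad(|y|\le h).\tag{3.10}$$

**Step 2: estimates along horizontal lines.** Put $E(m)=\exp\big(R\,\Phi((m+\frac12)/R)\big)$. As long as $s(\cdot)$ stays in a fixed compact subset of $\widehat{\mathbb C}\setminus\Gamma$, the second derivative of $\log\zeta_1(s(m))$ is $O(|m|^{-2})$. The midpoint rule then gives
$$E(m-1)=\zeta_1(s(m))E(m)\exp\big(O(|m|^{-2})\big).\tag{3.11}$$
By (3.8), $V(m+j)/E(m+j)\to(1,1)^T$ as $j\to\infty$. Lemma 2.4(i), (3.6) and (3.11) therefore show that
$$|V(m)|\le C|E(m)|\tag{3.12}$$
whenever the half-line $(m+[0,\infty))/R$ keeps a fixed distance from $\Sigma$.

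Fix an integer $m_0\ge4$ and consider the rectangle
$$\mathcal R=\{m:|\operatorname{Re}m-m_0|\le1,\ |\operatorname{Im}m|\le hR\}.$$
Estimate (3.12) holds within distance $1$ of its bottom side. We claim that, for large $R$,
$$|V(m)|\le|E(m)|\,e^{\pi(\operatorname{Im}m)^+}\tag{3.13}$$
within distance $1$ of its top side, and at every $m\in\mathcal R$ where $V(m)$ is slow at $s(m)$.

Write $y=\operatorname{Im}m/R$. Uniformly on $\mathcal R$, we have $\log|E(m)|=R\operatorname{Re}\Phi(iy)+o(R)$. Near the top, apply (3.12) at real part about $2R$ and then apply (2.7). This gives $\log|V(m)|\le RU(h)+o(R)$, and (3.13) follows from the first inequality in (3.10).

Now suppose that $V(m)$ is slow, and fix $h'\in(h,1)$. By Lemma 2.4(iii) and (3.6), for large $R$ the vector $V(m+j)$ is slow whenever $j\ge0$ and $|m+j|\le h'R$. Use Lemma 2.4(ii) for these steps, and (3.12) and (2.7) for the earlier ones. We get, uniformly in $m$,
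$$\log|V(m)|\le R\big(U(y)-J_{h'}(y)\big)+o(R),$$
where $J_{h'}$ is the integral defining $J$ with upper limit $\sqrt{h'^2-y^2}$. As $h'\to1$, $J_{h'}\to J$ uniformly on $[-h,h]$. For $h'$ close to $1$, the second inequality in (3.10) proves (3.13).

**Step 3: the unstable mode.** Define a holomorphic function $G$ near $\mathcal R$ by
$$\Pi_1(s(m))V(m)=G(m)E(m)\binom1{1-\zeta_2(s(m))}.$$
Whether $V(m)$ is fast or slow, (3.13) implies
$$\max_j|\zeta_j\Pi_jV(m)|\le C|\zeta_1E(m)|\big(|G(m)|+e^{\pi(\operatorname{Im}m)^+}\big).\tag{3.14}$$
Combining this with (2.6) and (3.11), we obtain
$$|G(m-1)-G(m)|\le C\big(\epsilon(m)+|m|^{-2}\big)\big(|G(m)|+e^{\pi(\operatorname{Im}m)^+}\big).$$
Here $C$ is independent of $m_0$, because $\mathcal R$ lies in $|m|\le(1+h)R/2$ once $R$ is large. Fix $m_0$ with $Cm_0^{-2}\le1/16$. For large $t$, Lemma 2.5 applies to $G(m_0+\cdot)$, by (3.6) and the bounds at the top and bottom of $\mathcal R$. Hence $|G(m_0)|\le C$.

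Now (3.14) gives $|V(m_0-1)|\le Ct|E(m_0)|$, and so $|V(2)|\le Ct^{m_0-2}|E(m_0)|$. Finally, by (3.9),
$$|E(m_0)|=\exp\Big(-\int_0^{m_0+1/2}\log|\zeta_1(s(m))|\,dm\Big)\le Ct^{-m_0-1/2}.\qquad\square$$

We return to finite $n$. Take the stepsizes (3.5) with $\lambda_0=1$, and write $w_m=(P_{N+1-m},Q_{N+1-m})^T$.

**Lemma 3.2.** *There is an integer $K=K(\rho)\geq1$ such that, for all $n\ge2$ and all $\mu$ in the half-disc $\Omega=\{\operatorname{Re}\mu\ge0,\ |\mu|\le\rho/2\}$,*
$$|\mu w_1(\mu)|\le Cn^{-\beta},\qquad|\mu^2w_m(\mu)|\le Cn^{-2\beta}m^{2\beta-1}\quad(2\le m\le n+1).\tag{3.15}$$

*Proof.* By the maximum principle and conjugation, we may assume $\mu\in\partial\Omega$ and $\operatorname{Im}\mu\ge0$. There, Lemma 2.2(ii) and (2.3) give $\|M(\mu)^j\|\le Ce^{-cj|\mu|^2}$. This settles $m=n+1$ and shows that
$$|w_n|\le Ce^{-cKn|\mu|^2}.\tag{3.16}$$
Any product of the remaining matrices has norm at most $\prod_{j\le n}C(n/j)^\beta\le e^{Cn}$. So, given a small $\delta>0$, a large $K$ ensures $|w_m|\le Ce^{-n}$ for $|\mu|\ge\delta$. We choose $\delta$ below, independently of $K$.

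It remains to treat $\mu=itn^{-\beta}$ with $0<|\mu|<\delta$. Then $R<\delta^\nu n$ and $w_{m-1}=M(s(m))w_m$. We must show that $t|w_1|\le C$ and $t^2|w_m|\le Cm^{2\beta-1}$ for $2\le m\le n$.

**Large $m$.** By Lemma 2.2(ii) and (2.3), there is $u_1\in(0,\tau_0^{-\nu})$ such that
$$\int_u^\infty\log\kappa(\sigma(x))\,dx\le-cu^{1-2\beta}\qquad(u\ge u_1).$$
Also $\prod_{j>n}\kappa(s(j))\ge e^{-Cn|\mu|^2}$. For large $K$, Lemma 2.4(i), (3.6) and (3.16) now give
$$|w_m|\le C\prod_{j>m}\kappa(s(j))\le C\exp(-ct^2m^{1-2\beta})\qquad(u_1R\le m\le n).\tag{3.17}$$
Replacing the sum by the integral costs $O(1)$, because $\log\kappa\circ\sigma$ has bounded variation on $[u_1,\infty)$. This proves the required bound for these $m$. If $t$ is bounded, only boundedly many bounded factors remain, so we may assume that $t$ is large.

**The values $m=1,2$.** Let $m_2=\lceil16R\rceil$, which is at most $n$ for small $\delta$. For $m_2\le m\le n$, write $w_m=\widetilde Y_m(\widetilde z_m,1)^T$. The contraction property of (3.7) gives
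$$|\widetilde z_m-1|\le1,\qquad|\widetilde z_m-z(m)|\le2\cdot4^{m-n}.$$
Consequently $\alpha=\widetilde Y_{m_2}/Y(m_2)$ satisfies $|\alpha|\le C|\widetilde Y_n/Y(n)|$. Since $s$ is imaginary on the real axis, (3.8) gives $|Y(n)|\ge e^{-Cn|\mu|^2}$. Thus $|\alpha|\le C$ for large $K$, by (3.16).

By (3.17), $|w_{m_2}-\alpha V(m_2)|\le C4^{m_2-n}$. The remaining matrices amplify this difference by at most $e^{CR}$. For small $\delta$, Lemma 3.1 and $t\le n$ yield
$$|w_2|\le Ct^{-5/2}+Ce^{CR}4^{-n}\le Ct^{-5/2},\qquad|w_1|\le Ct^{-3/2}.$$

**Intermediate $m$.** Let $2\le m<m_1=\lceil u_1R\rceil$. For $j\le m_1$, the points $s(j)$ lie on a fixed ray $i[\tau_1,\infty)$ with $\tau_1>\tau_0$. On this ray $\sup|\zeta_2|<1<\inf|\zeta_1|$, and we apply Lemma 2.4 with $\epsilon=O(1/t)$.

If $w_{m+1}$ is slow, so are $w_{m+2},\dots,w_{m_1}$, and $|w_m|\le C|w_{m_1}|\le Ce^{-cR}$. If $w_{m+1}$ is fast, then
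$$|w_m|\le3|\Pi_1(s(m))w_m|\le3|\Pi_1(s(2))w_2|\le Ct^{-5/2}.$$
In both cases $t^2|w_m|\le C$. □

A reset interrupts the schedule (3.5). The proof of the main theorem shows that this can happen only when the desired accuracy has already been reached.

**Theorem 3.3.** *Assume (A1)–(A2), $1<\rho<2$ and $\lambda_0L\le\eta_0$. Run Algorithm 3.1 with the growth factors (3.4), where $N=(K+1)n$ and $n\ge2$. Let $T$ be the first $k<N$ at which (3.1) holds, or $T=N$ if there is none. Then $\lambda_0\le\lambda_1\le\dots\le\lambda_{T-1}$, and*
$$\|Ax^T\|\le\frac{C\,\operatorname{dist}(x^0,\mathrm{Sol}(0,A))}{\eta_0\lambda_0\,N^{1/\nu}}.$$

*Proof.* The stepsizes before $T$ are given by (3.5), so they are nondecreasing. Rescale $A$ so that $\lambda_0=1$. Let $x^*$ be the solution nearest to $x^0$, and put $D=\|x^0-x^*\|$. The complexification of $B$ has numerical range in $\Omega$. If $T=N$, the assertion follows from (3.3), Lemma 2.1 and the first bound in (3.15).

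Suppose that $T<N$. Condition (3.1) cannot hold while $\lambda_{k-1}=1$, so $T\ge Kn+3$. Put $m=N+2-T\in[3,n-1]$ and $\lambda=\lambda_{T-1}=(n/m)^\beta$. Lemma 2.1 and the second bound in (3.15) give
$$\|BAx^j\|\le\frac{CD}{\lambda^2m}\qquad(j=T-3,\ T-2,\ T-1).$$
By (3.2), the increments $d^k=x^k-x^{k-1}$ satisfy
$$d^k=-\lambda_{k-1}Ax^{k-1}+b\lambda_{k-2}Ax^{k-2}.$$
Hence $\|Bd^T\|+\|Bd^{T-1}\|\le CD/(\lambda m)$. The reset condition (3.1) now gives
$$\|d^T\|<\frac\lambda{\eta_0}\|Bd^T\|\le\frac{CD}{\eta_0m}.$$
On the other hand,
$$d^T=-(\lambda_{T-1}-b\lambda_{T-2})Ax^{T-1}-b\lambda_{T-2}Bd^{T-1},$$
and $\lambda_{T-1}-b\lambda_{T-2}\ge a\lambda$ because the stepsizes are nondecreasing. Therefore
$$\|Ax^T\|\le\|Ax^{T-1}\|+\|Bd^T\|\le\frac{CD}{\eta_0\lambda m}.$$
Since $\lambda m=n^\beta m^{1-\beta}\ge n^\beta$, the proof is complete. □

**Corollary 3.4.** *Assume (A1)–(A2), and suppose that $\|Ax\|\ge\gamma\operatorname{dist}(x,\mathrm{Sol}(0,A))$ for all $x$, with $0<\gamma\le L$. Take $\lambda_0=\eta_0/L$ and restart the run of Theorem 3.3 from each $x^T$. For a suitable $N$ of order $(L/\gamma)^\nu$, the distance to the solution set is reduced by a factor $\varepsilon\le1/2$ in $O((L/\gamma)^\nu\log(1/\varepsilon))$ iterations. The constants depend only on $\rho$ and $\eta_0$.*

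*Proof.* Each run halves the distance once $N^{1/\nu}\ge2CL/(\eta_0^2\gamma)$. □

**Remark 3.5.** In [8] the numbers $\xi_k$ are strictly positive. For fixed $n$, the suprema over $\Omega$ in (3.15) depend continuously on the stepsizes. So, if $\lambda_0L\le\eta_0/2$, Theorem 3.3 remains valid when the zeros in (3.4) are replaced by a sufficiently small positive summable sequence.

## 4. Optimality among all positive stepsizes

We now allow arbitrary positive stepsizes in (3.2). The polynomials $P_k$ are easy to estimate on the negative real axis, and we transfer these estimates to the imaginary axis. For $\Lambda\ge2$ and a nonzero polynomial $p$, define
$$\mathcal L[p]=\int_\Lambda^\infty\big(x\log|p(-1)|-\log|p(-x)|\big)x^{-\nu-1}dx.$$

**Lemma 4.1.** *There is $\Lambda=\Lambda(\rho)$ such that $\mathcal L[P_k]\ge-C$ for all $k$ and all positive stepsizes.*

*Proof.* For $x>0$, induction in (3.3) gives
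$$P_k(-x)\ge Q_k(-x)\ge\prod_{j=1}^{k-1}(1+a\lambda_jx).$$
The matrix $S=\begin{pmatrix}a&-a\\-a&1\end{pmatrix}$ is positive definite, and $SM(s)=\operatorname{diag}(-abs,b)$. Thus all the matrices $M(-x)$ are self-adjoint for one inner product, in which their norms are $\zeta_1(-x)$. It follows that
$$P_k(-x)\le C\prod_{j=1}^{k-1}\zeta_1(-\lambda_jx).$$
Hence $\mathcal L[P_k]\ge-C+\sum_j\psi(\lambda_j)$, where
$$\psi(l)=\int_\Lambda^\infty\big(x\log(1+al)-\log\zeta_1(-lx)\big)x^{-\nu-1}dx.$$
It suffices to choose $\Lambda$ so that $\psi\ge0$.

By Lemma 2.3, the function
$$F(X)=\int_0^Xf(x)x^{-\nu-1}dx=-\int_X^\infty f(x)x^{-\nu-1}dx$$
is positive. By (2.3) and $f(x)\sim-ax$ at infinity, $F(X)\ge c\min\{X^{2-\nu},X^{1-\nu}\}$. Therefore
$$\psi(l)=l^\nu F(\Lambda l)-\big(al-\log(1+al)\big)\frac{\Lambda^{1-\nu}}{\nu-1}\ge\Lambda^{1-\nu}\Big(c\min\{\Lambda l^2,l\}-\frac{l^2}{\nu-1}\Big).$$
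This is nonnegative when $l\le l_0:=c(\nu-1)$ and $\Lambda\ge1/l_0$. For $l\ge l_0$ and $x\ge\Lambda\ge2+2/(a^2l_0)$,
$$(1+al)^x\ge1+\tfrac12x(x-1)a^2l^2\ge1+lx\ge\zeta_1(-lx).$$
So $\psi(l)\ge0$ in this case too. □

With this $\Lambda$, put
$$w(t)=\frac1\pi\int_\Lambda^\infty\Big(\frac1{1+t^2}-\frac1{x^2+t^2}\Big)x^{-\nu}dx.$$
Then $0<w(t)\le C(1+|t|)^{-\nu-1}$.

**Lemma 4.2.** *Every nonzero polynomial $p$ satisfies $\int_{\mathbb R}\log|p(it)|\,w(t)\,dt\ge\mathcal L[p]$.*

*Proof.* Both sides are additive over factors. If $p$ has no zero in the open left half-plane, Poisson's formula at $-1$ and $-x$ gives equality.

Consider a factor $\mu+\omega$ with $\operatorname{Re}\omega>0$. On the imaginary axis it has the same modulus as $\mu-\bar\omega$. We must therefore show that
$$H(\omega)=\int_\Lambda^\infty\Big(x\log\Big|\frac{1+\omega}{1-\omega}\Big|-\log\Big|\frac{x+\omega}{x-\omega}\Big|\Big)x^{-\nu-1}dx\ge0.$$
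The function $H$ is invariant under conjugation and harmonic in the open first quadrant. It is continuous on the closed quadrant, except that it tends to $+\infty$ at $1$. It vanishes on the imaginary axis and at infinity. By the minimum principle, it suffices to consider $\omega>0$.

Put $k(y)=y^{-1}\log|(1+y)/(1-y)|$. This function increases from $2$ to $\infty$ on $(0,1)$ and decreases to $0$ on $(1,\infty)$. We have
$$H(\omega)=\frac1\omega\int_\Lambda^\infty\big(k(1/\omega)-k(x/\omega)\big)x^{-\nu}dx.$$
For $\omega<1$ the integrand is positive. For $\omega>1$,
$$H(\omega)\ge\omega^{-\nu}\int_{\Lambda/\omega}^\infty(2-k(y))y^{-\nu}dy.$$
The last integrand is first negative and then positive. By (2.5) with $\phi=0$ and $\phi=\pi$, its integral over $(0,\infty)$ equals $-\frac\pi\nu\tan\frac{\pi\nu}2>0$. All its tail integrals are therefore positive. □

**Theorem 4.3.** *Let $1<\rho<2$, $L>0$ and $N\ge1$. There are an invertible skew-symmetric matrix $A$ on $\mathbb R^{2N}$ with $\|A\|\le L$, and a unit vector $x^0$, with the following property. For all positive stepsizes, iteration (3.2) with $g=0$ and $x^1=x^0=y^0$ satisfies*
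$$\min_{1\le k\le N}\|Ax^k\|\ge cLN^{-1/\nu}.$$

*Proof.* We may take $L=1$. Put $\delta=N^{-1/\nu}$, and rescale $w$ to a probability density. The polynomial $P_k(\delta\mu)$ corresponds to the stepsizes $\delta\lambda_j$. By Lemmas 4.1 and 4.2, the polynomial $q(\tau)=\tau P_k(i\tau)$, of degree at most $N$, satisfies
$$\int_{\mathbb R}\log|q(\delta t)|\,w(t)\,dt\ge\log\delta-C.\tag{4.1}$$

For real $\tau$ with $|\tau|>1$, let $h_\tau$ be the harmonic measure of $\widehat{\mathbb C}\setminus[-1,1]$ at $\tau$. The Green function of this domain with pole at infinity is at most $\log(2|\tau|)$ there. Since $\log|q|$ minus $N$ times that Green function is subharmonic, we have (see [11])
$$\log|q(\tau)|\le\int\log|q|\,dh_\tau+N\log(2|\tau|).$$
For $|\tau|\le1$, let $h_\tau$ be the point mass at $\tau$. The probability measure $\varpi=\int h_{\delta t}\,w(t)\,dt$ on $[-1,1]$ does not depend on the stepsizes or on $k$. Moreover,
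$$N\int_{|t|>1/\delta}\log(2\delta|t|)\,w(t)\,dt\le CN\delta^\nu=C.$$
Thus (4.1) gives $\int\log|q|\,d\varpi\ge\log\delta-C$. By Jensen's inequality,
$$\int|q|^2d\varpi\ge c\delta^2.$$

Now $|q(\tau)|^2$ is a polynomial in $\tau^2$ of degree at most $N$. Let $\tau_j^2\in(0,1)$ and $p_j>0$ be the nodes and weights of the $N$-point Gauss quadrature for the distribution of $\tau^2$ under $\varpi$. This quadrature is exact up to degree $2N-1$. Take $A$ block diagonal with blocks $\begin{pmatrix}0&\tau_j\\-\tau_j&0\end{pmatrix}$, and take $x^0$ with blocks $(\sqrt{p_j},0)^T$. Then
$$\|Ax^k\|^2=\sum_jp_j|q(\tau_j)|^2=\int|q|^2d\varpi\ge c\delta^2.\qquad\square$$

The problem in Theorem 4.3 is a bilinear game chosen before the stepsizes. The bound therefore covers every adaptive rule for (3.2), including NPROX with any growth factors and thresholds.

**Remark 4.4.** Unbounded growth is necessary for acceleration. Suppose that $\lambda_k\le\bar\lambda/L$ for all $k$, with $\bar\lambda\ge1$. Put $\tau=1/(4\sqrt N)$, and let $A$ be the skew-symmetric matrix on $\mathbb R^2$ of norm $L\tau/\bar\lambda$. In (3.7), every $s$ is then imaginary with $|s|\le\tau$. Hence $|z-1|\le2\tau$ and $|1-asz|\ge1-\tau^2$ at every step. It follows that
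$$\min_{k\le N}\|Ax^k\|\ge\frac{L\|x^0\|}{9\bar\lambda\sqrt N}.$$
In particular, a nonincreasing rule started from $\lambda_0\le1/L$ cannot improve on the order $N^{-1/2}$.

## 5. Conclusions

For affine monotone equations and $1<\rho<2$, the best worst-case residual that positive stepsizes can give iteration (3.2) within a prescribed number $N$ of steps has order exactly $N^{-1/\nu}$, where ${}_2F_1(-\nu,\nu;1;1/\rho)=0$. NPROX attains this order with nondecreasing stepsizes, and an early reset certifies that the bound has already been met.

The upper bound requires the horizon, an upper estimate of $L$ and exact arithmetic. It relies on an unstable mode being exponentially small before the long steps begin, so we make no claim about its behavior under rounding errors. Whether the same exponent can be reached by a numerically stable schedule, or without knowing $N$, remains open.

## References

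[1] Alacaoglu A., Böhm A., Malitsky Y.: Beyond the golden ratio for variational inequality algorithms. J. Mach. Learn. Res. 24 (2023).

[2] Altschuler J.M., Parrilo P.A.: Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. Math. Program. (2025).

[3] Baesens C.: Slow sweep through a period-doubling cascade: delayed bifurcations and renormalisation. Physica D 53, 319–375 (1991).

[4] Crouzeix M., Palencia C.: The numerical range is a $(1+\sqrt2)$-spectral set. SIAM J. Matrix Anal. Appl. 38, 649–655 (2017).

[5] NIST Digital Library of Mathematical Functions, Chapter 15. https://dlmf.nist.gov/15

[6] Fruchard A., Schäfke R.: Analytic solutions of difference equations with small step size. J. Difference Equ. Appl. 7, 651–684 (2001).

[7] Gelfreich V.G., Lazutkin V.F.: Splitting of separatrices: perturbation theory and exponential smallness. Russian Math. Surveys 56, 499–558 (2001).

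[8] Hoai P.T.: A new proximal gradient algorithm for solving mixed variational inequality problems with a novel explicit stepsize and applications. Preprint.

[9] Malitsky Y.: Golden ratio algorithms for variational inequalities. Math. Program. 184, 383–410 (2020).

[10] Neishtadt A.I.: Persistence of stability loss for dynamical bifurcations I. Differential Equations 23, 1385–1391 (1987).

[11] Ransford T.: Potential Theory in the Complex Plane. Cambridge University Press (1995).

[12] Shugart H., Altschuler J.M.: Negative stepsizes make gradient-descent-ascent converge. Preprint (2025).

[13] Soe S., Tam M.K., Vetrivel V.: GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes. arXiv:2610.34975 (2026).

[14] Wu Y., Zheng W., Cai Y., Luo H.: Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764 (2026).

[15] Yoon T., Ryu E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. Proc. ICML (2021).

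[16] Young D.: On Richardson's method for solving linear systems with positive definite matrices. J. Math. and Phys. 32, 243–255 (1953).
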